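# The Smallest Optimality Gap Attainable in Polynomial Time for Causal Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Keret, Mazumder, Shojaie and Taeb (2025) estimate the graph of a causal additive model by a convex mixed-integer program, which they solve to a prescribed optimality gap in finitely many steps. We ask which gaps can be reached in polynomial time. With $p$ variables and normalized ridge parameter $\gamma$, the threshold is exactly $\kappa(\gamma)p$. Here $\kappa(\gamma)=(1+\gamma)\log(1+1/\gamma)$ above a critical value $\gamma_c\approx0.23$, and $\kappa(\gamma)$ solves an explicit variational problem below it. The threshold is attained by rounding the continuous relaxation, with no assumption on the degrees of the graph or on the correlations between variables. It is also the exact worst-case gap of that relaxation. By reduction from Unique Games, any smaller constant is NP-hard to attain or to certify. A second rounding rule retains the fraction

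$$\rho(\gamma)=\min\Big\{\frac{\gamma}{1+\gamma},\ \gamma(1+\gamma)\log\Big(1+\frac1\gamma\Big)-\gamma\Big\}$$

of the likelihood gain without increasing the expected number of edges, and this fraction is also optimal. Both guarantees become impossible once hierarchical interactions are allowed. The best attainable gap is then of order $p\log p$, which the empty graph already achieves.

## 1 Introduction

Score-based causal discovery searches for the directed acyclic graph (DAG) that best fits the data. The search is NP-hard in general (Chickering, 1996). Integer programming methods are attractive because they report, along with a graph, a bound on its distance from the optimal score (Jaakkola et al., 2010; Manzour et al., 2021). Closing this optimality gap is often the main computational expense (Yang and Chen, 2026).

Zhang et al. (2025) bring this approach to the causal additive models of Bühlmann et al. (2014). They add a ridge penalty to the Gaussian likelihood, eliminate the continuous parameters, and prove that the resulting objective is convex in the edge indicators. Their cutting-plane algorithm reaches any tolerance $\tau^{\rm early}$ on any data set, but it comes with no polynomial bound on its running time. They also observe that it slows down sharply as the ridge parameter decreases. This raises a question: *for a given ridge parameter, what is the smallest tolerance that can be certified efficiently?*

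Existing results do not answer it. For general nonnegative scores and in-degree at most $K$, Ziegler (2008) obtains the approximation ratio $1/K$, and Kundu et al. (2024) obtain better ratios in exponential time. Guo and Schuurmans (2006) round a convex relaxation of structure learning, but do not, to our knowledge, bound the loss. The coordinate descent method of Xu et al. (2024) is asymptotically optimal when the data follow a linear Gaussian model. For a single sparse regression there are guarantees for greedy selection (Das and Kempe, 2011) and for methods based on the Boolean relaxation (Pilanci et al., 2015; Xie and Deng, 2020; Bertsimas et al., 2021; Yi and Li, 2026), as well as hardness results (Lin et al., 2026). A single regression, however, has no acyclicity constraint. The next example shows the loss that this constraint causes.

**Example 1.** Suppose that all $p$ nodes have the same response vector. The feature of each node is a small multiple of that response plus a nuisance vector, and the nuisance vectors form a regular simplex. They cancel when all features are added, so every node would like all the others as parents. In a DAG, the node at position $tp$ of the ordering can use only a fraction $t$ of them. For large $p$, it then retains the fraction

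$$\phi(t)=\frac{\gamma t}{1+\gamma-t}\tag{1}$$

of the full signal-to-noise ratio (Appendix C.1). When the signal is strong, the average loss per node approaches $\int_0^1\log(1/\phi)=(1+\gamma)\log(1+1/\gamma)$.

### 1.1 Our contributions

We show that Example 1 is the worst case whenever $\gamma\ge\gamma_c$. This is not what one would first expect. A relaxed solution is both fractional and cyclic, and bounding the two losses one after the other would add them. We give a rounding rule that removes both defects at the price of acyclicity alone. For $\gamma<\gamma_c$ the two losses interact, and we determine their joint cost exactly. The rule draws one uniform number per node and uses the data only through the relaxed solution.

We then show that the constants cannot be improved by any efficient method. In the worst case, therefore, the root relaxation of Zhang et al. is an optimal polynomial-time lower bound. To our knowledge, these are the first exact approximation thresholds for a Gaussian likelihood score over DAGs. Finally, we show that the extension to hierarchical interactions, although still a convex mixed-integer program, admits no comparable guarantee.

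Section 2 sets up the problem. Section 3 presents the rounding algorithm, and Section 4 the matching lower bounds. Section 5 treats interactions, and Section 6 discusses limitations. Proofs are in the appendices.

### 1.2 Notation

Let $\mathcal E$ be the set of ordered pairs of distinct nodes in $\{1,\dots,p\}$. We identify a directed graph with its indicator vector in $\{0,1\}^{\mathcal E}$, and write $|g|=\sum_{(k,j)}g_{kj}$ for $g\in[0,1]^{\mathcal E}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For an index set $A$, $\mathbf 1_A$ is its indicator and $G_A$ is the corresponding principal submatrix of $G$. Integrals are over $(0,1)$. Throughout,

$$a=1+\gamma,\qquad h(t)=\frac1t-\frac1a,\qquad\text{so that}\qquad \frac1{\phi(t)}=\frac a\gamma\,h(t).$$

## 2 Problem setup

### 2.1 The estimator

A causal additive model takes each variable to be a sum of univariate functions of its parents plus Gaussian noise. We study the optimization problem used to fit this model, and we do not assume that the model holds.

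Let $X_1,\dots,X_p\in\mathbb R^n$ be nonconstant data vectors. Let $Z_{j|k}\in\mathbb R^{n\times R}$ contain the basis functions of the edge $k\to j$ evaluated at $X_k$. With $H$ the centering matrix, put $y_j=HX_j/\|HX_j\|$ and $B_{kj}=HZ_{j|k}/\sqrt n$.

**Assumption 1 (normalized blocks).** $\|B_{kj}\|\le1$ for all $(k,j)\in\mathcal E$.

This only fixes the units of the ridge parameter. If the largest squared norm is $\upsilon$, divide the basis by $\sqrt\upsilon$ and the ridge parameter by $\upsilon$.

For $\gamma>0$ and $g\in[0,1]^{\mathcal E}$, the ridge loss of node $j$ is

$$L_j(g)=y_j^\top\Big(I+\frac1\gamma\sum_kg_{kj}B_{kj}B_{kj}^\top\Big)^{-1}y_j=\min_\beta\ \Big\|y_j-\sum_kB_{kj}\beta_k\Big\|^2+\gamma\sum_k\frac{\|\beta_k\|^2}{g_{kj}},\tag{2}$$

where $\beta_k=0$ is imposed when $g_{kj}=0$. Let $f_j=\log L_j$ and $f=\sum_jf_j$. Up to an additive constant, problem (7) of Zhang et al. (2025) is

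$$\mathrm{OPT}=\min_{g\text{ a DAG}}F(g),\qquad F(g)=f(g)+\lambda^2|g|.\tag{3}$$

With this normalization $f_j(0)=0$ and $f_j\le0$. We call $-f(g)$ the *likelihood gain* over the empty graph. Each $f_j$ is convex on $[0,1]^{\mathcal E}$ (Zhang et al., 2025, Theorem 2).

### 2.2 The continuous relaxation

Acyclicity is encoded by the constraints $1-p+pg_{kj}\le\psi_j-\psi_k$ with $\psi\in[1,p]^p$. Let $\mathrm{REL}$ be the minimum of $F$ over fractional $g$ under these constraints. Let $\mathrm{BOX}$ be its minimum over all of $[0,1]^{\mathcal E}$. Then $\mathrm{BOX}\le\mathrm{REL}\le\mathrm{OPT}$.

## 3 Rounding the Relaxation

### 3.1 Two constants

The constant for the additive gap is

$$\kappa(\gamma)=\log\frac a\gamma+\min\Big\{-2\int\log u\ :\ u>0,\ \int u\le1,\ \int hu^2\le1\Big\}.\tag{4}$$

In the analysis, the constraint on $\int u$ pays for integrality, and the constraint on $\int hu^2$ pays for acyclicity. Let $\gamma_c\approx0.23$ be the unique solution of

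$$\sqrt{1+\gamma}\,\big[(1+\gamma)\arctan(\gamma^{-1/2})-\sqrt\gamma\,\big]=1.$$

**Proposition 1.** *There is $\omega\in(0,1]$ such that the minimum in (4) is attained by the positive root $u(t)$ of*

$$\omega\,h(t)\,u^2+(1-\omega)\,u=1,\tag{5}$$

*and $(1-\omega)(\int u-1)=0$. Moreover,*

$$(1+\gamma)\log\Big(1+\frac1\gamma\Big)\ \le\ \kappa(\gamma)\ \le\ 1+\log\Big(1+\frac1{2\gamma}\Big),$$

*with equality on the left if and only if $\gamma\ge\gamma_c$.*

The proof is in Appendix A. From now on, $u$ and $\omega$ denote these objects. The constant for the multiplicative guarantee is

$$\rho(\gamma)=\min\{\gamma/a,\ \alpha(\gamma)\},\qquad\alpha(\gamma)=\int\phi=\gamma a\log(a/\gamma)-\gamma.$$

For example, $\kappa(1)=2\log2$ and $\rho(1)=2\log2-1$. As $\gamma\to\infty$, we have $\kappa\to1$ and $\rho\to1/2$. As $\gamma\to0$, we have $\kappa=\log(1/\gamma)+O(1)$ and $\rho\sim\gamma$.

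### 3.2 The algorithm

We use two rules, both equal to zero at $x=0$:

$$q_{\rm add}(x,t)=\Big(\frac1t+\frac{1-x}{x\,u(t)}\Big)^{-1},\qquad q_{\rm mult}(x,t)=\phi^{-1}\Big(\frac\rho\alpha\,x\,\phi(t)\Big).$$

> **Algorithm 1 (threshold rounding).**
>
> **Input:** $g\in[0,1]^{\mathcal E}$ and a rule $q$.
>
> 1. Draw $t_1,\dots,t_p$ independently and uniformly from $(0,1)$.
> 2. Return the graph $\xi$ that contains $k\to j$ exactly when $t_k<q(g_{kj},t_j)$.

**Theorem 2 (rounding).** *Suppose Assumption 1 holds, and let $g\in[0,1]^{\mathcal E}$ be arbitrary. Under either rule, $\xi$ is a DAG and $\mathbb P(\xi_{kj}=1)\le g_{kj}$ for every edge. For every node $j$:*

1. *Under $q_{\rm add}$, $\ \mathbb Ef_j(\xi)\le f_j(g)+\kappa(\gamma)$.*
2. *Under $q_{\rm mult}$, $\ \mathbb Ef_j(\xi)\le\rho(\gamma)f_j(g)$.*

**Corollary 3 (early stopping in polynomial time).** *Under Assumption 1, $\mathrm{OPT}\le\mathrm{BOX}+\kappa(\gamma)p$. For fixed $\gamma,\varepsilon>0$, each of the following can be computed in expected polynomial time:*

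1. *A DAG $\xi$ and a number $\underline F\le\mathrm{OPT}$ that always satisfy $F(\xi)-\underline F\le(\kappa(\gamma)+\varepsilon)p$.*
2. *A random DAG $\xi$ with $\mathbb EF(\xi)\le\rho(\gamma)f(g)+\lambda^2|g|+\varepsilon$ for every DAG $g$.*

The proofs are in Appendix B. Part 1 of the corollary says that any tolerance $\tau^{\rm early}\ge(\kappa+\varepsilon)p$ can be met without solving an integer program. Part 2 has the form customary for a gain minus a linear cost (Sviridenko et al., 2017). Since $g_{kj}=0$ forces $\xi_{kj}=0$, both parts remain valid under any super-structure.

**Remark 1 (bounded in-degree).** For binary $g$, the rule $q(x,t)=xt$ only deletes edges, and the proof of Theorem 2(2) gives $\mathbb Ef_j(\xi)\le\alpha f_j(g)$. Under an in-degree bound $K$, one may therefore draw a random ordering and enumerate the parent sets compatible with it. The expected objective is at most $\alpha f(g)+\lambda^2|g|/2$ for every admissible $g$. Unlike the ratio $1/K$ for general scores, $\alpha(\gamma)$ does not depend on $K$.

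**Remark 2 (vanishing ridge).** Suppose that $\|y_j-\sum_kB_{kj}\beta_k\|^2\ge\sigma\|\beta\|^2$ for some $\sigma\in(0,1)$, all $j$, and all $\beta$ supported on the super-structure. Subtracting $\sigma\|\beta\|^2$ leaves a nonnegative quadratic. This is again a least squares loss, with a unit response and blocks of squared norm at most $1-\sigma$. Moving the subtracted term into the ridge does not change (3). Corollary 3 then applies to the rewritten problem with $(\gamma+\sigma)/(1-\sigma)$ in place of $\gamma$, so the certified gap stays $O(p)$ as $\gamma\to0$.

## 4 Matching Lower Bounds

**Theorem 4 (optimality of the constants).** *Fix $\gamma,\varepsilon>0$ and $r\in(\rho(\gamma),1]$. Among instances satisfying Assumption 1:*

1. *There are instances with $p$ arbitrarily large and $\mathrm{OPT}-\mathrm{REL}\ge(\kappa(\gamma)-\varepsilon)p$.*
2. *Given an instance and a number $b$, it is NP-hard to distinguish $\mathrm{OPT}\le b$ from $\mathrm{OPT}>b+(\kappa(\gamma)-\varepsilon)p$.*
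3. *Given an instance and a number $b$, it is NP-hard to distinguish the case where some DAG has $rf(g)+\lambda^2|g|\le b$ from the case $\mathrm{OPT}>b$.*

*All three statements hold with $R=1$ and no super-structure. In parts 1 and 2, the basis function is a multiple of $\cos x$ and is the same for all edges.*

The proof is in Appendix C. Part 1 is unconditional. Parts 2 and 3 use the NP-hardness of Unique Games, conjectured by Khot (2002) and proved in a recent preprint (OpenAI, 2026). A reader who prefers not to rely on that preprint may read them as conditional on the conjecture.

Part 2 concerns both sides of the optimality gap. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method always finds a DAG within $(\kappa-\varepsilon)p$ of the optimum, and none always computes a lower bound that close. The same holds for randomized methods unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, no family of efficiently separable cuts improves the worst-case constant of the root relaxation.

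## 5 Extension: Hierarchical Interactions

Problem (10) of Zhang et al. (2025) adds a block for each pair $k,l$ of candidate parents of $j$. Its columns are the centered entrywise products of the columns of $Z_{j|k}$ and $Z_{j|l}$. The block enters (2) with its own indicator $w_{klj}\le\min\{g_{kj},g_{lj}\}$, and the penalty becomes $\lambda_M^2|g|+\lambda_I^2|w|$. We take both ridge parameters equal to $\gamma$ and impose Assumption 1 on all blocks. Write $\mathrm{OPT}_I\le0$ for the optimal value.

**Theorem 5 (interactions).** *Fix $\gamma>0$.*

1. *The empty graph has optimality gap at most $p\log(1+p^2/\gamma)$.*
2. *For every $r\in(0,1]$ there is $c>0$ such that it is NP-hard to find a feasible point with objective at most $r\,\mathrm{OPT}_I+c\,p\log p$. This holds for any choice of $\lambda_M^2,\lambda_I^2\in[0,1/p]$.*

The proof, in Appendix D, does not use Unique Games. In the additive problem each parent controls one block, whose influence is limited by the ridge. With interactions, one parent controls order $p$ blocks, and all of them are lost if that parent comes too late in the ordering.

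## 6 Discussion

The ridge penalty that makes (3) convex also determines how well it can be approximated. The guarantees depend on nothing else, and the continuous relaxation already attains them.

Our results concern the worst case. The hard instances are not samples from a causal additive model, so they do not rule out fast exact optimization when the model holds. The consistency theorem of Zhang et al. requires a vanishing tolerance. Theorem 4 shows that a proof of polynomial running time at such a tolerance must use properties of the data. Conversely, Corollary 3 does not by itself imply graph recovery. We leave open the thresholds for the linear basis, where each feature equals the response of its own node, and for problems with prescribed edges or partial orders.

## Appendix A. Proof of Proposition 1

For $\omega\in(0,1]$, let $u_\omega$ be the positive root of (5). It lies between $1$ and $h^{-1/2}$, so $\sqrt t\le u_\omega(t)\le\sqrt{a/\gamma}$. Hence $\log u_\omega$ is integrable, and $\int u_\omega$ is continuous in $\omega$. Integrating (5) gives

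$$\omega\int hu_\omega^2+(1-\omega)\int u_\omega=1.\tag{6}$$

We have $u_1=h^{-1/2}$. The substitution $t=a\sin^2\vartheta$ gives $\int u_1=\sqrt a\,[a\arctan(\gamma^{-1/2})-\sqrt\gamma]$. Since $h$ increases with $\gamma$, this integral decreases strictly, from $\pi/2$ to $2/3$. It equals $1$ at $\gamma_c$.

If $\gamma\ge\gamma_c$, take $\omega=1$. Otherwise $\int u_1>1$. As $\omega\downarrow0$, $u_\omega\to1$ pointwise, so $\int hu_\omega^2\to\infty$ by Fatou's lemma. By (6), $\int u_\omega<1$ for small $\omega$. We may therefore choose $\omega\in(0,1)$ with $\int u_\omega=1$. In both cases $u=u_\omega$ satisfies

$$\int hu^2=1,\qquad\int u\le1,\qquad(1-\omega)\Big(\int u-1\Big)=0.$$

Let $v$ be feasible in (4). Both $(v/u)^2-1$ and $2(v/u-1)$ are upper bounds on $2\log(v/u)$. Averaging them with the weights $\omega hu^2$ and $(1-\omega)u$ gives

$$2\log(v/u)\le\omega h(v^2-u^2)+2(1-\omega)(v-u).$$

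The right side has nonpositive integral, so $u$ is optimal.

By Jensen's inequality, $-2\int\log u=\int\log h-\int\log(hu^2)\ge\int\log h=\gamma\log(a/\gamma)$. Equality holds exactly when $u=h^{-1/2}$, that is, when $\gamma\ge\gamma_c$. For the upper bound, take $v(t)^2=t/(1-1/(2a))$. Then $\int hv^2=1$ and $\int v\le2\sqrt2/3<1$, and the value in (4) is $1+\log(1+1/(2\gamma))$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

The following lemma is a form of the known equivalence between dropout and ridge regularization (Wager et al., 2013).

**Lemma 6.** *Fix $j$. If the $\xi_{kj}$ are independent Bernoulli variables with means $q_k$, then $\mathbb EL_j(\xi)\le L_j(\phi(q))$, where $\phi$ acts entrywise.*

*Proof.* Take any $\beta$ supported on $\{k:q_k>0\}$, and use the coefficients $\xi_{kj}\beta_k/q_k$ in (2). By independence, the expected loss is

$$\Big\|y_j-\sum_kB_{kj}\beta_k\Big\|^2+\sum_k\Big(\frac1{q_k}-1\Big)\|B_{kj}\beta_k\|^2+\gamma\sum_k\frac{\|\beta_k\|^2}{q_k}.$$

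By Assumption 1, the last two sums total at most $\sum_k(a/q_k-1)\|\beta_k\|^2=\gamma\sum_k\|\beta_k\|^2/\phi(q_k)$. Minimize over $\beta$. ∎

### B.1 Proof of Theorem 2

Both rules satisfy $q(x,t)\le t$. Every edge $k\to j$ thus has $t_k<t_j$, so $\xi$ is a DAG. Given $t_j=t$, the edges into $j$ are independent with probabilities $q(g_{kj},t)$, and Lemma 6 applies.

*Part 1.* For $x>0$, the ratio $q_{\rm add}(x,t)/x$ is the harmonic mean of $t$ and $u(t)$ with weights $x$ and $1-x$. It is at most $xt+(1-x)u(t)$, whose integral is at most $1$. This proves the bound on edge probabilities.

Next,

$$\frac{x}{\phi(q_{\rm add}(x,t))}=\frac a\gamma\Big(x\,h(t)+\frac{1-x}{u(t)}\Big).$$

Let $\beta$ attain $L_j(g)$ in (2), with residual vector $e$. Apply Lemma 6, and bound $L_j(\phi(q))$ using this same $\beta$. Multiplying by $\gamma u(t)^2/a$ and integrating gives

$$\mathbb E\Big[\frac\gamma a\,u(t_j)^2L_j(\xi)\Big]\le\|e\|^2\int\frac\gamma au^2+\sum_{k:\,g_{kj}>0}\frac{\gamma\|\beta_k\|^2}{g_{kj}}\Big(g_{kj}\int hu^2+(1-g_{kj})\int u\Big).$$

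Since $h\ge\gamma/a$, the two constraints in (4) bound the right side by $L_j(g)$. Jensen's inequality now yields

$$\mathbb Ef_j(\xi)\le f_j(g)+\log\frac a\gamma-2\int\log u=f_j(g)+\kappa.$$

*Part 2.* Put $s(t)=\rho\phi(t)/\alpha$. Then $s(t)\in[0,1]$, $\int s=\rho$, and $\phi(q_{\rm mult}(x,t))=s(t)x$. Since $q\le(a/\gamma)\phi(q)$, an edge has probability at most $(a/\gamma)\rho\,g_{kj}\le g_{kj}$. By Jensen's inequality, Lemma 6, convexity of $f_j$ and $f_j(0)=0$,

$$\mathbb E[f_j(\xi)\mid t_j=t]\le f_j(s(t)g)\le s(t)f_j(g).$$

Integrate over $t$. ∎

### B.2 Proof of Corollary 3

The bound on $\mathrm{OPT}$ follows by rounding a minimizer over the box.

Let $M\succeq I$ be the matrix inverted in (2). Then

$$-\frac{\partial L_j}{\partial g_{kj}}=\frac1\gamma\|B_{kj}^\top M^{-1}y_j\|^2\le\frac{L_j}\gamma.$$

The partial derivatives of $f$ therefore lie in $[-1/\gamma,0]$. If $\lambda^2\ge1/\gamma$, the empty graph minimizes both $F$ and $\rho f+\lambda^2|\cdot|$. Otherwise both functions are convex with partial derivatives bounded by $1/\gamma$. The projected subgradient method minimizes them over the box to any fixed accuracy in polynomial time. Part 2 follows from Theorem 2(2).

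For part 1, compute $g$ with $F(g)\le\mathrm{BOX}+\varepsilon p/2$, and set $\underline F=F(g)-\varepsilon p/2$. Under $q_{\rm add}$, the variable $F(\xi)-\underline F$ is nonnegative, with mean at most $(\kappa+\varepsilon/2)p$. By Markov's inequality, it is at most $(\kappa+\varepsilon)p$ with probability at least $\varepsilon/(2\kappa+2\varepsilon)$. Repeat until this occurs. ∎

## Appendix C. Proof of Theorem 4

We first fix a signal strength $\Lambda>0$ and put $\ell(s)=1/(1+\Lambda s)$. We then fix a small $\delta>0$ with $1/\delta$ an integer. The notation $o(1)$ denotes a quantity that tends to zero with $\delta$, for fixed $\gamma$ and $\Lambda$, uniformly in the size of the instance.

### C.1 Building instances from vectors

**Realization as data.** We specify a unit response $y_v$ and a feature $z_v$ with $\|z_v\|\le1$ for each node, and we take $B_{vj}=z_v$. To realize this, embed all vectors isometrically in the centered subspace of some $\mathbb R^n$. Then set, entrywise,

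$$X_v=2\pi\lfloor Ty_v\rfloor+\arccos z_v.$$

The basis function $\sqrt n\cos x$ produces the block $z_v$, and the normalized response is within $O(\sqrt n/T)$ of $y_v$. Edge-specific blocks are realized instead by perturbing the data to have distinct entries and choosing the basis functions by interpolation.

Each $L_j$ is at least $(1+p/\gamma)^{-1}$ and is Lipschitz in the vectors, with a polynomial constant. Hence polynomially many bits suffice to make the total error in $F$ smaller than $\delta$, uniformly in $g$. We ignore this error below.

**A formula for the loss.** Suppose the blocks entering $j$ are single columns $c_ky_j+\zeta_k$, where the $\zeta_k$ are orthogonal to $y_j$ and have Gram matrix $\Gamma$. Let $A=\{k:g_{kj}>0\}$. For $M\succ0$, the minimum of $(1-c^\top\beta)^2+\beta^\top M\beta$ is $1/(1+c^\top M^{-1}c)$. Hence (2) gives

$$\frac1{L_j(g)}=1+c_A^\top\big(\Gamma_A+\gamma\,\mathrm{diag}(1/g_{kj})_{k\in A}\big)^{-1}c_A.\tag{7}$$

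**Groups.** Let $G\succeq0$ have diagonal entries at most $1$, and let $K\ge\Lambda\gamma/\delta$. A *group* with parameters $(G,K)$ has one node for each index of $G$ and a unit *target* vector $e$. Its features are

$$z_i=c\,e+\sqrt{1-c^2}\,\zeta_i,\qquad c^2=\Lambda\gamma/K\le\delta,$$

where the $\zeta_i$ are orthogonal to $e$ and have Gram matrix $G$. Define

$$s(A)=\frac\gamma K\,\mathbf 1_A^\top(G_A+\gamma I)^{-1}\mathbf 1_A.$$

By (7), the loss $L(A)$ for predicting $e$ from the parent set $A$ satisfies

$$(1-\delta)\,\ell(s(A))\le L(A)\le\ell(s(A)).\tag{8}$$

Different groups are placed in orthogonal subspaces. If a response equals $\sum_k\sqrt{\nu_k}\,e_k$, where the $e_k$ are targets, its loss is then the sum of the group losses with weights $\nu_k$.

A *class* is a group of $K$ nodes with $G=I-\mathbf 1\mathbf 1^\top/K$. Here $\mathbf 1_A$ is an eigenvector of $G_A+\gamma I$ with eigenvalue $a-|A|/K$. Thus

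$$s(A)=\phi(|A|/K)\quad\text{for a class},\tag{9}$$

which is the calculation behind Example 1.

### C.2 Two hard problems

**Selection.** A unique game is a distribution over triples $(x,x',\pi)$. Here $x\in U$ and $x'\in U'$ lie in disjoint vertex sets, and $\pi$ is a permutation of a label set $\Sigma$. A labeling satisfies the triple if $\pi$ maps the label of $x'$ to the label of $x$.

For every $\eta>0$ there is a finite $\Sigma$ and a polynomial-time reduction from 3SAT with the following property (OpenAI, 2026). Satisfiable formulas give games in which some labeling satisfies a fraction at least $1-\eta$ of the triples. Unsatisfiable formulas give games in which every labeling satisfies at most $\eta$. We may assume that $x$ is uniform on $U$ (Khot and Regev, 2008).

Call $(G,K)$ *good* if some $A$ with $|A|=K$ has $s(A)\ge1-\delta$. Call it *flat* if

$$s(A)\le\frac\gamma a\cdot\frac{|A|}K+\delta\qquad\text{whenever }|A|\le K/\delta.$$

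**Lemma 7.** *There is a polynomial-time reduction that maps satisfiable formulas to good pairs and unsatisfiable formulas to flat pairs. The number $K$ can be made larger than any prescribed polynomial in the size of the formula.*

Using graph expansion to build hard design matrices is an idea found in Natarajan and Wu (2014) and Lin et al. (2026). The extra term $\mu J$ below lets us start from Unique Games.

*Proof.* Let $K=|U|$, which can be enlarged by taking disjoint copies of the game. For $\beta\in\mathbb R^{U\times\Sigma}$, put $\bar\beta(x',i)=\mathbb E[\beta(x,\pi(i))\mid x']$. Define a symmetric matrix $W$ by

$$\beta^\top W\beta=K\,\mathbb E_{x'}\sum_i\bar\beta(x',i)^2.$$

Jensen's inequality gives $0\preceq W\preceq I$. Let $J$ be block diagonal, with an all-ones block for each $x\in U$. For a small $\mu>0$, set

$$G=(1-\mu)(I-W)+\mu J.$$

Suppose the formula is satisfiable, and let $A\subset U\times\Sigma$ be the graph of a labeling of value at least $1-\eta$. Then $\mathbf 1_A^\top W\mathbf 1_A\ge(1-\eta)^2K$, so $\mathbf 1_A^\top G\mathbf 1_A\le(2\eta+\mu)K$. By Cauchy–Schwarz, $s(A)\ge\gamma/(\gamma+2\eta+\mu)$.

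Suppose the formula is unsatisfiable, and let $|A|\le K/\delta$. Call $x$ *heavy* if $A$ contains more than $D$ of its labels. Split $A=A'\cup A''$, where $A''$ is the part on heavy vertices. Write $M=G_A+\gamma I$ and $\|v\|_{M^{-1}}^2=v^\top M^{-1}v$.

There are at most $K/(\delta D)$ heavy vertices. For $\beta$ supported on $A$, Cauchy–Schwarz gives $(\mathbf 1_{A''}^\top\beta)^2\le\frac K{\delta D}\beta^\top J\beta$. Since $M\succeq\mu J_A$,

$$\|\mathbf 1_{A''}\|_{M^{-1}}^2\le\frac K{\delta D\mu}.$$

Now take $\beta=\mathbf 1_{A'}$. We have $\sum_i\bar\beta(x',i)\le D$. Give each $x'$ a label maximizing $\bar\beta(x',\cdot)$, and give each $x$ a uniformly random label from its list in $A'$, if that list is nonempty. This labeling satisfies at least $\mathbb E\max_i\bar\beta(x',i)/D$ of the triples in expectation. Hence $\mathbb E\max_i\bar\beta(x',i)\le D\eta$, and

$$\|W\mathbf 1_{A'}\|^2\le\mathbf 1_{A'}^\top W\mathbf 1_{A'}\le D^2\eta K.$$

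Let $M_0=(a-\mu)I-(1-\mu)W_A$. Then $\gamma I\preceq M_0\preceq M$ and $M_0\preceq(a-\mu)I$. Apply the triangle inequality in the norm $\|\cdot\|_{M_0^{-1}}$ to the identity $(a-\mu)\mathbf 1_{A'}=M_0\mathbf 1_{A'}+(1-\mu)W_A\mathbf 1_{A'}$. This gives

$$(a-\mu)\|\mathbf 1_{A'}\|_{M^{-1}}\le\sqrt{(a-\mu)|A|}+D\sqrt{\eta K/\gamma}.$$

Combining the bounds for $A'$ and $A''$,

$$\sqrt{s(A)}\le\sqrt{\frac{\gamma|A|}{(a-\mu)K}}+\frac{D\sqrt\eta}{a-\mu}+\sqrt{\frac\gamma{\delta D\mu}}.$$

Choose $\mu$ small, then $D$ large, then $\eta$ small. ∎

**Ordering.** An ordering constraint satisfaction problem has a fixed payoff function on the permutations of a fixed number of elements. An instance is a distribution over tuples of distinct variables. Guruswami et al. (2011) prove the following for every payoff and every positive tolerance. It is Unique-Games-hard to distinguish instances in which some ordering is within the tolerance of the largest possible payoff from instances in which no ordering beats a random one by more than the tolerance.

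We use tuples $(i;k_1,\dots,k_m)$ with $m=1/\delta$, and call $i$ the *head*. Given an ordering, let $T$ be the fraction of $k_1,\dots,k_m$ that precede $i$. Under a random ordering, $T$ is uniform on $\{0,1/m,\dots,1\}$. Let $\Psi$ be a fixed, strictly decreasing Lipschitz function on $[0,1]$. Applying the cited theorem to the payoff $-\Psi(T)$ gives a reduction from 3SAT such that:

- **(O1)** If the formula is satisfiable, some ordering has $\mathbb P(T=1)\ge1-\delta$.
- **(O2)** If it is unsatisfiable, every ordering has $\mathbb E\Psi(T)\ge\int\Psi-o(1)$.

### C.3 The combined instance

Let $\omega$ be as in Proposition 1, and let $\Lambda\ge1/\gamma$. The instance has one group $(G,K)$, called the *pool*, with target $e_0$. It also has classes $C_1,C_2,\dots$ with targets $e_1,e_2,\dots$. Given weights $P_{ki}\ge0$ with $\sum_kP_{ki}=1$, set

$$y_v=\sqrt{1-\omega}\;e_0+\sum_k\sqrt{\omega P_{ki}}\;e_k\quad(v\in C_i),\qquad\lambda^2=\frac{1-\omega}K.$$

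The responses of pool nodes are orthogonal to all features. Define the *cost* of a node $v$ as $f_v(g)+\lambda^2\sum_kg_{kv}$. A pool node has nonnegative cost, and its cost is zero if it has no parents. Put

$$\Phi(x)=\min_{\theta\ge0}\Big\{\log\big(\omega x+(1-\omega)\ell(\gamma\theta/a)\big)+(1-\omega)\theta\Big\},$$

$$\Psi=\Phi\circ\ell\circ\phi,\qquad Y=\log\ell(1)+1-\omega.$$

On $(0,1]$, the function $\Phi$ is concave, strictly increasing and nonpositive. The function $\Psi$ is strictly decreasing and $(\Lambda a/\gamma)$-Lipschitz. Also,

$$\ell(\phi(t))=\frac{a-t}{a+(\Lambda\gamma-1)t}$$

is convex, because $\Lambda\gamma\ge1$.

**Lemma 8.** *For all sufficiently large $\Lambda$, $\ \int\Psi-Y\ge\kappa-\varepsilon/2$.*

*Proof.* The function $\theta\mapsto\log(\omega h(t)+(1-\omega)/\theta)+(1-\omega)(\theta-1)$ is convex on $(0,\infty)$. By (5), its derivative vanishes at $\theta=u(t)$. Its minimum is therefore $-2\log u(t)+(1-\omega)(u(t)-1)$.

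Now use $\ell(s)/\ell(1)\ge1/(s+1/\Lambda)$ in the definition of $\Psi$, and substitute $\theta'=\theta+a/(\gamma\Lambda)$. We obtain

$$\Psi(t)-Y\ge\log\frac a\gamma-2\log u(t)+(1-\omega)(u(t)-1)-\log\Big(1+\frac1{\Lambda\phi(t)}\Big)-\frac a{\gamma\Lambda}.$$

By Proposition 1, the first three terms integrate to $\kappa$. The integral of the last two tends to zero by dominated convergence. ∎

**Lemma 9.** *Suppose the pool is flat. Take any DAG and a topological ordering of it. Let $\tau_k(v)$ be the fraction of $C_k$ that precedes $v$. Then every $v\in C_i$ has cost at least*

$$\Phi\Big(\sum_kP_{ki}\,\ell(\phi(\tau_k(v)))\Big)-o(1).$$

*Proof.* Write $x\in[\ell(1),1]$ for the sum. Let $A$ be the set of parents of $v$ in the pool, and let $\theta=|A|/K$. By (8) and (9), the cost is at least

$$\log(1-\delta)+\log\big(\omega x+(1-\omega)\ell(s(A))\big)+(1-\omega)\theta.$$

This proves the claim if $\omega=1$. If $\omega<1$ and $\theta\le1/\delta$, use flatness and $\ell(s+\delta)\ge\ell(s)/(1+\Lambda\delta)$. If $\omega<1$ and $\theta>1/\delta$, the display is at least $\log((1-\delta)\omega\ell(1))+(1-\omega)/\delta$. This is positive for small $\delta$, whereas $\Phi\le0$. ∎

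For parts 1 and 2, fix $\Lambda$ as in Lemma 8.

### C.4 Proof of Theorem 4 Part 1

Let all classes have size $N=\lceil\Lambda\gamma/\delta\rceil$, and let $P$ be the identity. Take $K=N/\delta$, and let $G$ be the identity matrix of size $K/\delta$. This pool is flat. Use enough classes that the pool contains at most a fraction $\delta$ of all nodes.

In any ordering, $\tau_i(v)$ takes the values $0,1/N,\dots,1-1/N$ as $v$ ranges over $C_i$. Since $\Psi$ is decreasing, Lemma 9 gives $\mathrm{OPT}/p\ge\int\Psi-o(1)$.

Now put $g=1$ on all edges inside each class, $g=\delta$ on all edges from the pool to a class, and $g=0$ elsewhere. A class node pays the penalty $1-\omega+o(1)$. Its loss on the class target is at most $\ell(\phi(1-1/N))$. By (7), its loss on the pool target is at most $\ell(\gamma/(\gamma+\delta))$. Hence $F(g)/p\le Y+o(1)$.

The point $(1-1/p)g$ satisfies the layer constraints with $\psi\equiv1$. By convexity, its objective is at most $(1-1/p)F(g)$. Thus $\mathrm{REL}/p\le Y+o(1)$, and Lemma 8 completes the proof. ∎

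### C.5 Proof of Theorem 4 Part 2

**Construction.** From one 3SAT formula, build both an ordering instance for $\Psi$ and a pool as in Lemma 7. Give each ordering variable a class. Let $P_{ki}$ be the probability, given that the head is $i$, that a uniformly chosen member of $k_1,\dots,k_m$ equals $k$. If $i$ is never a head, choose these weights arbitrarily.

Choose the sizes in three steps.

1. Set $|C_i|=\lceil N_0\,\mathbb P(\text{head}=i)\rceil+\lceil\Lambda\gamma/\delta\rceil$. Take $N_0$ large enough that the class of a uniformly chosen class node is within $\delta$ of the law of the head in total variation.
2. Take $K\ge\sum_i|C_i|/\delta$.
3. Make disjoint copies of the whole system of classes, all sharing the one pool, until the pool contains at most a fraction $\delta$ of the nodes.

All sizes are polynomial in the size of the formula.

**Satisfiable case.** Place the pool first. Within each copy, arrange the classes consecutively in the order given by (O1). Give each class node as parents the set $A$ that makes the pool good, together with all earlier nodes of its own copy. Its penalty is $1-\omega+o(1)$. With $\delta_i=\mathbb P(T<1\mid\text{head}=i)$, a node $v\in C_i$ has

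$$L_v\le(1-\omega)\,\ell(1-\delta)+\omega\,(\ell(1)+\delta_i).\tag{10}$$

Here we set $\delta_i=1$ if $i$ is never a head. The average of $\delta_i$ over class nodes is $o(1)$. Hence $\mathrm{OPT}/p\le Y+o(1)$.

**Unsatisfiable case.** Fix a DAG, a topological ordering of it, and one copy of the classes. For a tuple with head $i$ and a node $v\in C_i$, let $\bar\tau=m^{-1}\sum_{l=1}^m\tau_{k_l}(v)$. Convexity of $\ell\circ\phi$ gives

$$\sum_kP_{ki}\,\ell(\phi(\tau_k(v)))\ge\mathbb E\big[\ell(\phi(\bar\tau))\mid\text{head}=i\big].\tag{11}$$

By Lemma 9 and concavity of $\Phi$, the cost of $v$ is at least $\mathbb E[\Psi(\bar\tau)\mid\text{head}=i]-o(1)$. The average cost in this copy is therefore at least $\mathbb E\Psi(\bar\tau)-o(1)$, where the tuple is random and $v$ is uniform in the class of its head.

Choose one representative from each class, independently and uniformly. The representatives induce an ordering of the variables. Given the tuple and the representative $v$ of its head, $T$ is an average of $m$ independent indicators and has mean $\bar\tau$. Since $\Psi$ is Lipschitz,

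$$\mathbb E\Psi(\bar\tau)\ge\mathbb E\Psi(T)-O(m^{-1/2})\ge\int\Psi-o(1),$$

where the last step is (O2). Hence $\mathrm{OPT}/p\ge\int\Psi-o(1)$.

By Lemma 8, the bounds in the two cases differ by more than $(\kappa-\varepsilon)p$ when $\delta$ is small. ∎

### C.6 Proof of Theorem 4 Part 3

Since $r>\rho$, either $r>\alpha$ or $r>\gamma/a$.

**Case 1: $r>\alpha$.** Use the construction of Appendix C.5 with $\omega$ replaced by $1$, with $\lambda=0$ and $\Lambda=1/\gamma$, and with no pool. Build the ordering instance for the function $-\phi$. Let $S_v=1/L_v-1$. By (8), $S_v\le\Lambda+o(1)$ always.

In the satisfiable case, (10) shows that some DAG has average $S_v$ at least $\Lambda-o(1)$. In the unsatisfiable case, (8), (11) and convexity of $x\mapsto1/x$ give

$$S_v\le\Lambda\,\mathbb E[\phi(\bar\tau)\mid\text{head}=i]+o(1).$$

The argument with representatives then bounds the average of $S_v$ by $\Lambda\alpha+o(1)$ for every DAG.

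Fix $\eta\in(0,1)$, independent of $\delta$, with $r\log(1+\eta\Lambda)>\eta\Lambda\alpha$. Replace the block of each edge $k\to v$ by

$$z_k-(1-\sqrt\eta)\langle z_k,y_v\rangle y_v.$$

This does not increase its norm. By (7), the new objective of node $v$ is $-\log(1+\eta S_v)$. In the satisfiable case, some DAG therefore has $rf/p\le-r\log(1+\eta\Lambda)+o(1)$. In the unsatisfiable case, $\mathrm{OPT}/p\ge-\eta\Lambda\alpha-o(1)$. These bounds are separated for small $\delta$.

**Case 2: $r>\gamma/a$.** Choose $\Lambda$ small enough that $r\log(1+\Lambda)>\Lambda\gamma/a$. Use the pool of Lemma 7 and one further node with response $e_0$, and set $\lambda^2=\Lambda\gamma/(aK)$.

If the pool is good, some DAG has

$$rf+\lambda^2|g|\le-r\log(1+\Lambda)+\Lambda\gamma/a+o(1),$$

which is negative and bounded away from zero. If the pool is flat, a parent set $A$ of size $\theta K$ gives

$$F\ge\log(1-\delta)-\log(1+\Lambda s(A))+\Lambda\gamma\theta/a.$$

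For $\theta\le1/\delta$, flatness shows that this is at least $-o(1)$. For $\theta>1/\delta$, the general bound $s(A)\le\theta$ shows that it is positive when $\delta$ is small. Thus $\mathrm{OPT}\ge-o(1)$. ∎

## Appendix D. Proof of Theorem 5

At most $p^2$ blocks enter each node, so $L_j\ge(1+p^2/\gamma)^{-1}$. This proves part 1.

For part 2 we use a result of Alon et al. (1995). For every $r\in(0,1]$ there is a constant $d$ such that, in graphs of maximum degree $d$, it is NP-hard to find an independent set of at least $r/2$ times the maximum size. Take such a graph with $N$ vertices. We may assume that none is isolated. Add $N$ *helper* nodes, so that $p=2N$.

Index the samples by $\{-1,1\}^{2d}$, with coordinate functions $\chi_1,\dots,\chi_d,e_1,\dots,e_d$. For a vertex $j$ with neighbors $k_1,\dots,k_{d_j}$, set

$$X_j=\sum_{i\le d_j}e_i,\qquad Z_{j|k_i}=[\chi_i,0,\dots,0],\qquad Z_{j|l}=\tfrac1{\sqrt2}[\chi_1e_1,\dots,\chi_de_d]\quad\text{for each helper }l.$$

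All other main-effect blocks are zero, and helpers have arbitrary nonconstant responses. These blocks are realized by interpolation, as in Appendix C.1.

Every main-effect or interaction column is a multiple of a product of coordinates, and distinct products are orthogonal. In a helper–helper block, each nonconstant product occurs twice, with coefficient $1/2$. In every other block, each product occurs at most once, with coefficient at most $1$. Hence Assumption 1 holds.

The only columns proportional to $e_i$ are the columns $e_i/\sqrt2$ in the interactions of $k_i$ with a helper. If $m_i\le N$ of these interactions are active, then

$$L_j=\frac1{d_j}\sum_{i\le d_j}\frac1{1+m_i/(2\gamma)}.$$

By the hierarchy constraint, $m_i=0$ unless $k_i\to j$ is an edge.

Given a feasible point, let $I$ be the set of vertices that have all their neighbors as parents. By acyclicity, $I$ is independent. Vertices outside $I$ have $L_j\ge1/d$. With $E=\log(1+N/(2\gamma))$, the objective is therefore at least $-|I|E-N\log d$.

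Conversely, let $I^\star$ be a maximum independent set. Give each of its vertices all its neighbors and all helpers as parents, and activate the neighbor–helper interactions. This is feasible, and its penalty is $O(N)$. Hence $\mathrm{OPT}_I\le-|I^\star|E+O(N)$.

As $N\to\infty$, we have $E/\log p\to1$. A feasible point with objective at most $r\,\mathrm{OPT}_I+cp\log p$ thus yields $|I|\ge r|I^\star|-3cN$ for large $N$. Since $|I^\star|\ge N/(d+1)$, the choice $c=r/(6(d+1))$ gives $|I|\ge r|I^\star|/2$. ∎
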